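\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{A short proof of the joint phase diagram\\ of conductance and shot noise in chaotic cavities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cunden, Facchi and Vivo found that the joint large deviations of conductance and shot noise, in a chaotic cavity with two equal ideal leads, have five phases separated by third order transitions. We give a short proof, valid for every Dyson index $\beta>0$. The phases are obtained by counting the zeros of a polynomial. The transitions are read from the Hessian of the free energy, which depends only on the support of the Coulomb gas, so the free energy need not be computed outside the Gaussian phase. On two of the seven critical curves the discontinuity of the third derivatives is infinite.
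\end{abstract}

\section{Introduction}

Consider a chaotic cavity attached to two ideal leads with $N$ channels each. In the random matrix description~\cite{Beenakker,FS}, its transmission eigenvalues have the joint density
\begin{equation}
f(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta/2-1},\qquad 0\le\lambda_i\le1 .
\label{jpdf}
\end{equation}
The physical values of $\beta$ are $1,2,4$, and we allow any fixed $\beta>0$. The conductance and shot noise per channel, and the Fano factor, are
\[
G=\frac1N\sum_i\lambda_i,\qquad P=\frac1N\sum_i\lambda_i(1-\lambda_i),\qquad F=\frac PG .
\]
The pair $(G,P)$ lies in the closure of $\Lambda=\{(g,p):0<p<g(1-g)\}$. We write $\mathcal P(g,p)$ for its density, and $\hat{\mathcal P}(s,w)=\langle e^{-\frac\beta2N^2(sG+wP)}\rangle$ for its Laplace transform.

Vivo, Majumdar and Bohigas~\cite{VMB} computed the large deviations of $G$ and of $P$ separately. The joint result is due to Cunden, Facchi and Vivo~\cite{CFV}. They solve a singular integral equation for each shape of the support, using Tricomi's formula for one interval and a filling fraction for two. They then integrate thermodynamic identities from phase to phase (see also~\cite{shortcut}) and compare third derivatives. The substitution $2\lambda-1=\cos\theta$ relates the problem to the unitary matrix model with two couplings, studied in~\cite{JZ,Mandal,IY}. Third order transitions at hard walls were proved for one-cut, off-critical potentials in~\cite{CFLV}.

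In this paper we prove the result of~\cite{CFV} from a single observation, used twice: the force on a test charge is a polynomial divided by a square root that depends only on the support. Counting the zeros of the polynomial shows that there are five phases. The derivative of the force in $(s,w)$ has the same form, and this gives the order of all the transitions. No integral equation is inverted, no support is guessed, and no free energy is integrated across a critical curve.

The tools have a history. The variation behind our Lemma, and the resulting bound on the number of cuts, are standard for polynomial potentials~\cite{DKM,MOR}. Derivatives of equilibrium measures were expressed through the support in~\cite{BR}, and used to study transitions on the whole line in~\cite{AMM,MOR}. In that setting the third derivative is known to diverge at the birth of a cut~\cite{Eynard,MOR}. The cosine form of the density appears in~\cite{CFLV}. Our probabilistic estimates follow~\cite{BG,Johansson} and Cram\'er's tilting; for Gaussian fluctuations in Jacobi ensembles see also~\cite{DP}. The contribution here is the short route through the two-wall problem, and none of these results is assumed.

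\section{Summary of results}

We write $a_N\approx b_N$ if $\log(a_N/b_N)=o(N^2)$.

\begin{theorem}
Fix $\beta>0$ in \eqref{jpdf} and let $N\to\infty$.
\begin{enumerate}
\item[(i)] For all $(s,w)\in\mathbb R^2$ and $(g,p)\in\Lambda$,
\[
\hat{\mathcal P}(s,w)\approx e^{-\frac\beta2N^2J(s,w)},\qquad
\mathcal P(g,p)\approx e^{-\frac\beta2N^2\Psi(g,p)},
\]
where $J$ is given by \eqref{J}, is independent of $\beta$, and $\Psi(g,p)=\max_{s,w}[J(s,w)-sg-wp]$.
\item[(ii)] The $(s,w)$ plane splits into five phases $\Omega_1,\dots,\Omega_5$. The phases and their equilibrium densities are given by \eqref{onecut}--\eqref{twoeq}, and the critical curves $\gamma_{ij}$ between them by \eqref{curves}.
\item[(iii)] $J$ is $C^2$ on the plane and real analytic inside each phase. Its third derivatives are discontinuous across every critical curve. Away from the three points where curves meet, the discontinuity is a finite jump on $\gamma_{12},\gamma_{25},\gamma_{13},\gamma_{35},\gamma_{24}$. At $\gamma_{14}$ and $\gamma_{45}$ the third derivatives are unbounded on the side of $\Omega_4$. The map $\nabla J$ is a $C^1$ diffeomorphism of $\mathbb R^2$ onto $\Lambda$, and $\Psi$ has the same regularity on the images of the phases and curves.
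\item[(iv)] In $\Omega_2$ and in its image, respectively,
\begin{equation}
J=J_2:=\frac s2-\frac{s^2}{32}+\frac w8-\frac{w^2}{256},\qquad
\Psi=8\Big(g-\frac12\Big)^2+64\Big(p-\frac18\Big)^2 .
\label{J2}
\end{equation}
The variables $N(G-\frac12)$ and $N(P-\frac18)$ converge jointly, with all moments, to independent Gaussians with variances $1/(8\beta)$ and $1/(64\beta)$. Likewise $N(F-\frac14)$ converges to a Gaussian with variance $3/(32\beta)$.
\end{enumerate}
\end{theorem}

The value of the density at a point is understood through its averages over shrinking discs. Two details differ from the text of~\cite{CFV}: the Legendre transform is a maximum, and $\gamma_{14},\gamma_{45}$ begin at $w=8/3$ rather than $w=4$. The asymptotics of $\mathcal P$ and the Gaussian limits are proved in the Appendix, and everything else in the next three sections.

\section{The Coulomb gas}

Put $x=2\lambda-1$ and $V(x)=s(1+x)/2+w(1-x^2)/4$. For a probability measure $\mu$ on $[-1,1]$ with moments $m_j$, let $G[\mu]=(1+m_1)/2$ and $P[\mu]=(1-m_2)/4$. Its energy and effective potential are
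\begin{gather*}
E[\mu]=I[\mu]+\int V\de\mu=I[\mu]+sG[\mu]+wP[\mu],\qquad I[\mu]=-\iint\log|x-x'|\,\de\mu\,\de\mu,\\
U(x)=V(x)-2\int\log|x-x'|\,\de\mu(x').
\end{gather*}
We use three textbook facts~\cite[Ch.~I]{ST}.
\begin{itemize}
\item $E$ is weakly lower semicontinuous and has a unique minimiser $\mu^\star$.
\item A probability measure with continuous $U$ equals $\mu^\star$ if and only if $U$ attains its minimum over $[-1,1]$ at every point of the support.
\item $I$ is positive on nonzero signed measures of total mass zero whose positive and negative parts have finite energy.
\end{itemize}
By the first fact and compactness, $\mu^\star$ is weakly continuous in $(s,w)$. Thus $(G[\mu^\star],P[\mu^\star])$ is a continuous supergradient of the concave function $\min E_{s,w}$, and we obtain a $C^1$ function
\begin{equation}
J(s,w):=\min E_{s,w}-\min E_{0,0},\qquad \nabla J=(G[\mu^\star],P[\mu^\star]).
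\label{J}
\end{equation}

Up to a constant factor, the force on a test charge at $z$ is
\begin{equation}
y(z)=s-wz-4\int\frac{\de\mu(x)}{z-x}=s-wz-\frac4z-\frac{4m_1}{z^2}-\frac{4m_2}{z^3}-\cdots .
\label{y}
\end{equation}
For a union $S\subset[-1,1]$ of $k$ disjoint closed intervals with edges $e_1,\dots,e_{2k}$, let $\sigma(z)=\sqrt{\prod_j(z-e_j)}$, analytic off $S$ and asymptotic to $z^k$. Call an edge \emph{soft} if it is not $\pm1$.

\begin{lemma}
(a) The support $S$ of $\mu^\star$ is a finite union of intervals, and $\mu^\star$ has a density $\rho^\star\le C(1-x^2)^{-1/2}$. Moreover $y=q/\sigma$, where $q$ is a real polynomial of degree at most $k+1$ that vanishes at the soft edges.

(b) Conversely, take any such union $S$ and a real polynomial $q$ with $q/\sigma=s-wz-4/z+O(z^{-2})$. Then $q/\sigma$ is the function $y$ of the signed density $\rho=\Im (q/\sigma)(x+\ii0)/4\pi$, which has mass one. Its potential $U$ is continuous, is constant on each interval of $S$, and satisfies $U'=y/2$ off $S$.
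\end{lemma}

\begin{proof}
(a) Let $\phi$ be smooth with $\phi(\pm1)=0$. The energy of $\mu^\star$ is stationary under $x\mapsto x+\varepsilon\phi(x)$, so
\[
\iint\frac{\phi(x)-\phi(x')}{x-x'}\,\de\mu^\star\de\mu^\star=\int\phi V'\de\mu^\star .
\]
By linearity we may take $\phi(x)=\frac{x^2-1}{z-x}=\frac{z^2-1}{z-x}-(z+x)$ with $z\notin[-1,1]$. If $m(z)$ denotes the integral in \eqref{y}, the left side is $(z^2-1)m^2-1$. The right side is $(z^2-1)V'(z)m$ plus a polynomial. Since $y=2V'-4m$, it follows that
\[
R(z):=(z^2-1)\,y(z)^2
\]
is a real polynomial. Stieltjes inversion gives $4\pi\rho^\star=\Im y(x+\ii0)=\sqrt{R_+(x)/(1-x^2)}$, which proves the first two claims. The boundary values of $y$ and $\sigma$ are both imaginary on $S$ and both real off $S$, and $y\sigma$ is locally bounded. By Schwarz reflection $q=y\sigma$ is entire, and it is $O(z^{k+1})$ at infinity. It vanishes at the soft edges because $y$ is bounded there.

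(b) The first claim is Cauchy's formula for $q/\sigma-(s-wz)$, with the contour collapsed onto $S$. Next integrate $\Re y$ along $\Im z=\varepsilon$ and let $\varepsilon\to0$, using $|y(x+\ii\varepsilon)|\le C/|\sigma(x)|$. This shows that $U$ is a primitive of $\frac12\Re y(x+\ii0)$, which vanishes on $S$.
\end{proof}

We can now evaluate the Laplace transform. Let $\nu$ be the probability measure proportional to $(1+x)^{\beta/2-1}\de x$, and let $\mu_N=N^{-1}\sum_i\delta_{x_i}$. For a set $\mathcal A$ of configurations put
\[
Z_{s,w}(\mathcal A)=\int_{\mathcal A}e^{-\beta H/2}\de\nu^{\otimes N},\qquad H=-\sum_{i\ne j}\log|x_i-x_j|+N\sum_iV(x_i).
\]
Let $E^M$ be the energy with the kernel $-\log|x-x'|$ truncated at height $M$. Then $H\ge N^2E^M[\mu_N]-NM$. The functionals $E^M$ are continuous and increase to $E$, so their minima on any compact set of measures increase to that of $E$. This gives the first bound below. The second is Jensen's inequality.
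\begin{align}
\log Z_{s,w}(\mathcal A)&\le\log\nu^{\otimes N}(\mathcal A)-\tfrac\beta2N^2E[\mu^\star]+o(N^2),\label{upper}\\
\log Z_{s,w}(\mathcal A)&\ge\log\mu^{\star\otimes N}(\mathcal A)-\mathbb E_{\mu^{\star\otimes N}}\Big[\tfrac\beta2H+\sum_i\log\frac{\de\mu^\star}{\de\nu}(x_i)\,\Big|\,\mathcal A\Big].\label{lower}
\end{align}
The bound on $\rho^\star$ makes the logarithms in \eqref{lower} integrable. For $\mathcal A=[-1,1]^N$ both right sides are therefore $-\frac\beta2N^2E[\mu^\star]+o(N^2)$. Since $\hat{\mathcal P}=Z_{s,w}/Z_{0,0}$, the first formula in (i) follows.

\section{Phase diagram}

We first describe the phases. In four of them $S=[u-r,u+r]$ and, with $x=u+r\cos\theta$ and $0\le\theta\le\pi$,
\begin{equation}
\de\mu^\star=(1-A\cos\theta+B\cos2\theta)\frac{\de\theta}\pi,\qquad A=\frac{r(s-wu)}4,\quad B=\frac{wr^2}8 .
\label{onecut}
\end{equation}
These four phases are the following closed regions.
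\begin{itemize}
\item $\Omega_2$: $u=0$, $r=1$. This is the region where $1-\frac s4\cos\theta+\frac w8\cos2\theta\ge0$ for all $\theta$.
\item $\Omega_3$: $u=s/w$, $r=\sqrt{-8/w}$. This is the region $w\le-8$, $|s|\le-w-\sqrt{-8w}$.
\item $\Omega_1$: $u=r-1$. This is the region parametrised by
\begin{equation}
w=\frac{8B}{r^2},\qquad s+w=\frac4r+\frac{3wr}2,\qquad 0<r\le1,\quad -1\le B\le B_*(r),
\label{omega1}
\end{equation}
where
\begin{equation}
B_*(r)=\frac{\sinh\eta-\eta}{\sinh\eta\,(\cosh\eta-1)},\qquad\cosh\eta=\frac2r-1,\qquad B_*(1)=\frac13 .
\label{Bstar}
\end{equation}
Explicitly, $r=8/\big(s+w+\sqrt{(s+w)^2-24w}\,\big)$.
\item $\Omega_5$: the mirror image of $\Omega_1$ under $(s,x)\mapsto(-s,-x)$.
\end{itemize}
The remaining open set is $\Omega_4$. There $w>0$, $S=[-1,a]\cup[b,1]$, and
\begin{equation}
\rho^\star(x)=\frac w{4\pi}\,|x-t|\sqrt{\frac{(x-a)(x-b)}{1-x^2}} .
\label{twocut}
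\end{equation}
Writing $a=v-h$ and $b=v+h$, the numbers $-1<a<t<b<1$ are the unique solution of
\begin{equation}
s=w(t+v),\qquad 8=w(1-h^2+2tv),\qquad \Phi:=\int_a^b(x-t)\sqrt{\frac{(x-a)(b-x)}{1-x^2}}\,\de x=0 .
\label{twoeq}
\end{equation}
In the variable $\lambda$ these are the five densities of~\cite{CFV}. The critical curves are
\begin{equation}
\begin{aligned}
\gamma_{12}&:\ s=4+w/2,\quad -8\le w\le8/3,&\qquad \gamma_{13}&:\ s=-w-\sqrt{-8w},\quad w\le-8,\\
\gamma_{24}&:\ s^2+2w^2=16w,\quad w\ge8/3,&\qquad \gamma_{14}&:\ B=B_*(r)\text{ in \eqref{omega1}},
\end{aligned}
\label{curves}
\end{equation}
together with the mirror images $\gamma_{25},\gamma_{35},\gamma_{45}$. They meet at $(0,-8)$ and $(\pm16/3,8/3)$.

We now prove this description. The mirror symmetry changes $V$ only by a constant, so $\Omega_5$ and its boundary need no separate treatment.

\paragraph{Why there are five phases.}
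The potential $U$ takes the same value at both ends of a gap between two intervals of $S$. By Rolle's theorem $q$ vanishes inside the gap. It also vanishes at both ends, so
\[
3(k-1)\le\deg q\le k+1 .
\]
Hence $k\le2$. If $k=2$, no zero is left for another soft edge, and $S$ touches both walls. If $k=1$, each of the two edges is either soft or at a wall. This makes five cases.

\paragraph{One interval.}
By \eqref{y}, $q$ is the polynomial part of $(s-wz-4/z)\sigma$. With $c=(z-u)/r$ this is
\[
q=-4\,[\,1-Ac+B(2c^2-1)\,],
\]
which gives \eqref{onecut}. By the Lemma, \eqref{onecut} is the minimiser exactly when it is nonnegative and $U$ does not fall below its value on $S$.

If both edges are at the walls, only nonnegativity is required. This gives $\Omega_2$.

If $q$ vanishes at both edges, then $A=0$ and $B=-1$. The density is nonnegative, and $y=-w\sigma$ has the sign of $x-u$ off $S$, so $U$ increases away from $S$. The only requirement is $|u|+r\le1$. This gives $\Omega_3$.

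If $S=[-1,2r-1]$ and $q$ vanishes at the right edge, then $A=1+B$. This is the equation for $s+w$ in \eqref{omega1}, and
\[
q=4(c-1)(1-B-2Bc).
\]
Nonnegativity means $-1\le B\le1/3$. To the right of $S$, the function $y$ can then change sign only once, from positive to negative. So it suffices to test $U$ at the wall $x=1$. The substitution $c=\cosh\eta'$, $0\le\eta'\le\eta$, gives
\[
U(1)-U(2r-1)=2\,[\,\sinh\eta-\eta-B\sinh\eta\,(\cosh\eta-1)\,].
\]
This is nonnegative exactly when $B\le B_*(r)$, which gives $\Omega_1$. For $r<1$ we have $B_*(r)<1/3$, because $y<0$ to the right of $S$ when $B=1/3$.

\paragraph{Two intervals.}
Everywhere else $k=2$, and $q=-w(z-a)(z-t)(z-b)$ with $a<t<b$. This gives \eqref{twocut}, and positivity means $w>0$. The expansion \eqref{y} gives the first two equations in \eqref{twoeq}, and $U(a)=U(b)$ is the third. By the Lemma every such solution yields the minimiser, so the solution is unique.

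For fixed $(s,w)$, the first two equations express $v$ and $h^2$ in terms of $t$, with $\partial_tv=-1$ and $\partial_th^2=2(v-t)$. Differentiating under the integral sign, we find
\[
\partial_t\Phi=-(t-a)(b-t)\int_a^b\frac{\de x}{|\sigma(x)|}\ne0 .
\]
The substitution $x=v+h\cos\theta$ shows that $\Phi$ is analytic. By the implicit function theorem, $a,t,b$ are analytic in $\Omega_4$.

\paragraph{The boundaries.}
On the boundary of $\Omega_2$, the quadratic $1-\frac s4x+\frac w8(2x^2-1)$ either vanishes at $\pm1$ or has a double zero at $s/2w\in[-1,1]$. This gives $\gamma_{12},\gamma_{25}$ and $\gamma_{24}$. The parametrisation \eqref{omega1} is proper and injective, with an analytic inverse where $B<1/3$. Its sides $r=1$, $B=-1$ and $B=B_*$ are $\gamma_{12}$, $\gamma_{13}$ and $\gamma_{14}$. By uniqueness of $\mu^\star$, the four closed regions overlap only along $\gamma_{12},\gamma_{13}$ and their mirror images. The boundary of $\Omega_4$ is therefore $\gamma_{14}\cup\gamma_{24}\cup\gamma_{45}$. This proves (ii).

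\section{Joint large deviation functions}

Inside each phase $y$ is analytic in $(s,w)$. By \eqref{J} and \eqref{y}, so is $J$. In $\Omega_2$, formula \eqref{onecut} gives $\nabla J=(\frac12-\frac s{16},\frac18-\frac w{128})$, and \eqref{J2} follows.

\paragraph{The Hessian depends only on the support.}
Let a dot denote the derivative in a fixed direction $(\dot s,\dot w)\ne0$, inside a phase. Only soft edges move, and $q$ vanishes at them. Hence
\[
\Pi:=\sigma\dot y=\dot q+\frac q2\sum_j\frac{\dot e_j}{z-e_j}
\]
is again a polynomial, and
\begin{equation}
\dot y=\Pi/\sigma=\dot s-\dot wz+O(z^{-2}).
\label{ydot}
\end{equation}
For $k=1$ this determines $\Pi$ as the polynomial part of $(\dot s-\dot wz)\sigma$. For $k=2$ it leaves an additive constant free. That constant is fixed by differentiating $\int_a^by\,\de x=0$, where $y(a)=y(b)=0$:
\begin{equation}
\avg{\Pi}_{ab}=0,\qquad \avg{\,\cdot\,}_{ab}:=\text{the average over $(a,b)$ with weight }1/|\sigma| .
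\label{period}
\end{equation}
The coefficients of $z^{-2}$ and $z^{-3}$ in $\dot y$ give the Hessian of $J$. In particular $\partial_sy=1-8J_{ss}z^{-2}+\cdots$, with $\Pi=z-u$ for $k=1$ and $\Pi=z(z-v)-\avg{x(x-v)}_{ab}$ for $k=2$. Thus
\begin{equation}
-16J_{ss}=\begin{cases}r^2,&k=1,\\ 1+h^2-2\avg{x(x-v)}_{ab},&k=2.\end{cases}
\label{Jss}
\end{equation}

\paragraph{The Hessian is continuous.}
The one-interval expression for $\dot y$ is continuous on $\Omega_1\cup\Omega_2\cup\Omega_3\cup\Omega_5$, because $u$ and $r$ are. Now let $(s,w)\in\Omega_4$ tend to a boundary point. There $w>0$, and $R=w^2(z-a)(z-t)^2(z-b)$ converges to the quartic $R$ of that point, since $\mu^\star$ is continuous. So the roots converge. On $\gamma_{24}$, both $a$ and $b$ tend to $e:=s/2w$. On the rest of $\gamma_{14}$, we have $a\to2r-1$ and $b\to e:=1$.

In both cases two edges merge at $e$. Hence $\sigma\to(z-e)\sigma_0$, where $\sigma_0$ belongs to the limiting interval. The average $\avg{\,\cdot\,}_{ab}$ concentrates at $e$: in the first case the gap shrinks to $e$, and in the second the integral of the weight diverges at $e$ only. By \eqref{period}, $\Pi$ converges to a polynomial that vanishes at $e$. The factor $z-e$ cancels in \eqref{ydot}, leaving the one-interval expression.

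So the Hessian extends continuously to the plane. A generic segment meets the analytic arcs \eqref{curves} finitely often, and along it the increment of $\nabla J$ is the integral of this extension. By continuity the same holds on every segment. Hence $J\in C^2$.

\paragraph{The curves $\gamma_{12}$ and $\gamma_{13}$.}
From now on we exclude the three meeting points. In $\Omega_2$ and $\Omega_3$ the radius $r$ does not depend on $s$, so $J_{sss}=0$ by \eqref{Jss}. In $\Omega_1$, equation \eqref{omega1} gives $\partial_sr=-r^2/(4-12B)$, and so
\[
J_{sss}=\frac{r^3}{32(1-3B)}>0 .
\]
This is a finite jump on both curves.

\paragraph{The curve $\gamma_{24}$.}
Put $x=v+h\cos\theta$ in the integrals over the gap. Near $h=0$, $|v|<1$, this shows that $t$ and the averages $\avg{x^j}_{ab}$ are analytic in $(v,h^2)$. Expanding $(1-x^2)^{-1/2}$ to first order in $h$ gives
\[
t=v+O(h^2),\qquad \avg{x(x-v)}_{ab}=\frac{h^2}{2(1-v^2)}+O(h^4).
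\]
The curve is $\Delta=0$, where $\Delta=1-8/w+s^2/2w^2$. By \eqref{twoeq}, $\Delta=h^2+(t-v)^2/2=h^2+O(h^4)$ and $s/2w=v+O(h^2)$. Thus $(v,h^2)$ are analytic coordinates near the curve. The Hessian, and hence $J$, continues analytically through the curve from $\Omega_4$.

Since $J\in C^2$, we have $J-J_2=K\Delta^3$ on that side, with $K$ analytic. By \eqref{Jss},
\[
(J-J_2)_{ss}=\frac{v^2\Delta}{16(1-v^2)}+O(\Delta^2).
\]
On the curve $\partial_s\Delta=2v/w$. Therefore $K=w^2/[384(1-v^2)]$ there, first for $v\ne0$ and then for $v=0$ by continuity. As $K>0$, the third normal derivative has a finite jump.

\paragraph{The curve $\gamma_{14}$.}
Take a point of $\Omega_4$ near the curve, with $b=1-\varepsilon$. We compare it with the point of $\gamma_{14}$ that has the same edge $a=2r-1$, where \eqref{twoeq} holds with $b=1$. By \eqref{twoeq}, $t$ is the mean of $x$ on $(a,1)$ with weight
\[
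\sqrt{\frac{x-a}{1+x}}\,\sqrt{\frac{(b-x)_+}{1-x}} .
\]
The last factor differs from $1$ by at most $\sqrt{\varepsilon/(1-x)}$. So the two values of $t$, and hence the two points $(s,w)$, differ by $O(\sqrt\varepsilon)$. On the other hand, \eqref{Jss} can be rewritten as
\[
-16J_{ss}=r^2+O(\varepsilon)+2\avg{(1-x)(1+x-v)}_{ab}.
\]
The averaged function is positive on the gap, and the total weight is $O(\log(1/\varepsilon))$. So the two values of $J_{ss}$ differ by at least a constant times $1/\log(1/\varepsilon)$. Thus $J_{ss}$ is not Lipschitz near any point of $\gamma_{14}$. The third derivatives are locally bounded on the side of $\Omega_1$, so they are unbounded on the side of $\Omega_4$.

\paragraph{The rate function.}
By Cauchy's formula, $\dot y$ is generated by the nonzero density $\dot\rho=\Im\dot y(x+\ii0)/4\pi$, which has mass zero. As in the Lemma, and by \eqref{period} if $k=2$, its potential $\dot V-2\int\log|x-x'|\,\dot\rho(x')\de x'$ is constant on $S$. Integrating this against $\dot\rho$ gives
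\[
\ddot J=\int\dot V\dot\rho\,\de x=-2I[\dot\rho]<0 .
\]
The argument also applies on the critical curves, where the one-interval expression holds. Hence $\nabla J$ is a $C^1$ diffeomorphism onto an open subset of $\Lambda$.

It is onto. The values $(G[\mu],P[\mu])$ of measures of finite energy form a convex set dense in $\overline\Lambda$, and this set therefore contains $\Lambda$. Surround $(g,p)\in\Lambda$ by three such values $(g_j,p_j)$. Then
\[
J-sg-wp\le C+\min_j\,[s(g_j-g)+w(p_j-p)]\to-\infty\quad\text{as }|(s,w)|\to\infty .
\]
So the maximum defining $\Psi$ is attained, at the point where $\nabla J=(g,p)$. Consequently $\nabla\Psi=-(s,w)$ and $\operatorname{Hess}\Psi=-(\operatorname{Hess}J)^{-1}$. These identities carry the analyticity, the $C^2$ regularity and both kinds of discontinuity over to $\Psi$. This proves (iii).

\section{Conclusions}

The joint phase diagram of conductance and shot noise follows from the representation $y=q/\sigma$. The degree of $q$ leaves room for five supports. The same representation for $\dot y$ makes the Hessian of $J$ a function of the support, and a single cancellation shows that it is continuous. The third derivatives jump when an edge leaves a wall or a gap opens. They are unbounded when a new interval appears at the far wall.

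\section{Appendix}

\paragraph{The joint density.}
We use the local limit theorem~\cite[Thm.~19.1]{BRR} in the following form. Consider independent copies of a bounded random vector in $\mathbb R^2$ whose characteristic function lies in some $L^\ell$, $1\le\ell<\infty$. For large $n$ the sum of $n$ copies has a density that is uniformly $O(1/n)$. This density equals $(c_0+o(1))/n$, with $c_0>0$, uniformly within bounded distance of the mean.

The theorem applies to $(\lambda,\lambda(1-\lambda))$ when $x$ has law $\nu$ or $\mu^\star$. Indeed, both laws have a density $\tau$ in $L^{1+\varepsilon}$ for some $\varepsilon>0$. The sum of two copies has density proportional to $\tau(x_1)\tau(x_2)/|x_1-x_2|$, and the area element is proportional to $|x_1-x_2|\,\de x_1\de x_2$. By H\"older's inequality this density lies in $L^{1+\delta}$ for small $\delta>0$. The Hausdorff--Young inequality then gives the hypothesis.

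Let $(g,p)=\nabla J(s,w)$. Let $D$ be a disc centred at $(g,p)$ of radius at most $1/N$, and let $\mathcal A=\{(G,P)\in D\}$. Then
\[
\nu^{\otimes N}(\mathcal A)\le CN|D|,\qquad \mu^{\star\otimes N}(\mathcal A\mid x_1,x_2)=(c_0+o(1))N|D|,
\]
uniformly in $D,x_1,x_2$. By Bayes' rule, the law of $(x_1,x_2)$ given $\mathcal A$ has density $1+o(1)$ with respect to $\mu^\star\otimes\mu^\star$, uniformly. The bounds \eqref{upper} and \eqref{lower} therefore give $Z_{s,w}(\mathcal A)/|D|\approx e^{-\frac\beta2N^2E[\mu^\star]}$. On $\mathcal A$ we have $N\sum_iV(x_i)=N^2(sg+wp)+O(N)$. Hence
\[
\frac{\operatorname{Prob}(\mathcal A)}{|D|}=\frac{Z_{0,0}(\mathcal A)}{|D|\,Z_{0,0}}\approx e^{-\frac\beta2N^2(J-sg-wp)}=e^{-\frac\beta2N^2\Psi(g,p)},
\]
uniformly in $D$. Shrinking $D$ completes the proof of (i).

\paragraph{Typical fluctuations.}
We follow Johansson's method~\cite{Johansson}. Let $\avg{\,\cdot\,}'$ be the average for \eqref{jpdf} tilted by $e^{-\frac\beta2N(sG+wP)}$. Apply the argument for \eqref{upper}, at $s=w=0$, to a closed set of measures that omits the arcsine law $\de\theta/\pi$. It shows that $\mu_N$ lies in this set with probability at most $e^{-cN^2}$ for some $c>0$ and large $N$. The tilt changes probabilities by a factor $e^{O(N)}$, so $\mu_N$ tends to the arcsine law in the tilted ensemble too.

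Let $\phi$ be a polynomial vanishing at $\pm1$, and let $\psi(x_1,\dots,x_N)$ be smooth. Integration by parts gives
\[
\avg{\psi\,\Big(N\iint\frac{\phi(x)-\phi(x')}{x-x'}\,\de\mu_N\de\mu_N+L_\phi\Big)}'=-\frac2{\beta N}\avg{\sum_i\phi(x_i)\,\partial_i\psi}',
\]
where
\[
L_\phi=\int\Big[\kappa\Big(\phi'-\frac\phi{1+x}\Big)-\phi V'\Big]\de\mu_N,\qquad\kappa=\frac2\beta-1 .
\]
Write $m_j$ for the moments of $\mu_N$. For $\phi=1-x^2$ the double integral is $-2m_1$, and $L_\phi\to-\kappa-s/4$ boundedly in probability. The choices $\psi=1$ and $\psi=m_1$ give $2N\avg{m_1}'\to-\kappa-s/4$ and $N\avg{m_1^2}'\to0$. For $\phi=x(1-x^2)$ the double integral is $1-2m_2-m_1^2$, and $L_\phi\to w/16$. The choice $\psi=1$ gives $N\avg{1-2m_2}'\to-w/16$. With $X=N(G-\frac12)$ and $Y=N(P-\frac18)$, we have shown that
\[
\avg{X}'\to-\frac\kappa4-\frac s{16},\qquad \avg{Y}'\to-\frac w{128}.
\]

These averages form the gradient of the concave function $-\frac2\beta\log\langle e^{-\frac\beta2(sX+wY)}\rangle$. Along a segment from the origin its derivative is monotone, so it is bounded by its values at the ends. By dominated convergence the function tends to $-\kappa s/4-s^2/32-w^2/256$ for all $(s,w)$. Thus $(X,Y)$ converges, with all moments, to independent Gaussians with means $-\kappa/4$ and $0$ and variances $1/(8\beta)$ and $1/(64\beta)$. In particular, the joint cumulants of $G$ and $P$ of order $n\ge3$ are $o(N^{-n})$.

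Finally, $N(F-\frac14)=(Y-X/4)/G$ and $G\to\frac12$. The limit is Gaussian with variance $4\big(\frac1{64\beta}+\frac1{128\beta}\big)=\frac3{32\beta}$. The moments converge because $N|F-\frac14|\le4(|X|+|Y|)$, which is clear for $G\ge\frac14$ and follows from $0\le F\le1$ otherwise. This completes the proof of (iv). \qed

\end{document}
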